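# Efficient Estimation and Wavelet Thresholding in Partial Linear Models with Almost as Many Covariates as Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a partially linear model with $n$ observations, Gaussian errors, $p$ unrestricted coefficients and a nonparametric component of unknown Besov smoothness $s$. The covariates are a trend of smoothness $\gamma$ plus an exchangeable perturbation, which need not have any moment. We analyse a least squares fit in the Haar domain followed by wavelet thresholding. The only condition on the dimension is $n-p\to\infty$. If $s+\gamma>1/2$, every linear combination of the coefficients is estimated with the Gaussian law of an oracle. This threshold is sharp for every growth of $p$. For trends of bounded size, the function is estimated adaptively at the rate $(n-p)^{-s/(1+2s)}$, which is minimax for each such design. For the trend-plus-noise designs of Gannaz (2007), this removes both logarithmic factors from the main theorem of that paper, as well as the restriction to fixed $p$. We also show that the four general assumptions of that theorem do not by themselves imply any rate.

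*Keywords*: Partly linear models, many covariates, wavelet thresholding, efficiency, minimax rates, random permutations.

## 1 Introduction

Consider observations from the Partially Linear Model (PLM)
$$y_i=X_i^T\beta_0+f(t_i)+u_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$
where $X_i\in\mathbb R^p$ and the $u_i$ are independent $\mathcal N(0,\sigma^2)$ variables. The vector $\beta_0$, the function $f$ and the variance are unknown. The model goes back to Engle et al. (1986). Since Rice (1986) and Speckman (1988), a central question has been whether a single procedure can be optimal for both components.

Gannaz (2007) observed that an $\ell^1$ penalty on the wavelet coefficients of $f$ leads to Huber's estimator of $\beta_0$. The main theorem of that paper concerns fixed $p$, known $\sigma$, and $f$ in a Besov space $B^s_{\pi,r}$ with $s>1/\pi$. It states the rates
$$\sqrt{\log n/n}\ \text{ for }\beta_0,\qquad (\log n/n)^{s/(1+2s)}\ \text{ for }f,\tag{2}$$
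and a Bahadur representation with remainder $o_P(\sqrt{\log n})$. The designs offered in support of its assumptions are polynomial trends plus i.i.d. noise.

Several improvements have appeared since. Gannaz (2013) obtains $\sqrt n$-consistency for polynomial trends, sub-Gaussian covariates and $s>1/2$. The logarithm remains for $f$, and the conditions on $p$ imply $p=o(\sqrt n)$. For fixed $p$, Wang, Brown and Cai (2011) estimate $\beta_0$ efficiently when the Hölder exponents of $f$ and of the trend add up to more than $1/2$, and then estimate $f$ as if $\beta_0$ were known. Donald and Newey (1994) give a similar condition for series estimators.

For larger $p$, Cattaneo, Jansson and Newey (2018) prove normal approximations for a fixed number of coefficients when $\limsup p/n<1$, under moment conditions. They do not study the optimal estimation of $f$. Müller and van de Geer (2015) and Yu, Levine and Cheng (2019) require $\beta_0$ to be sparse.

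In this paper $\beta_0$ is arbitrary, and $n-p$ may tend to infinity as slowly as one likes. We obtain the oracle limit law for the linear part, and the exact minimax rate for $f$ with $n-p$ in the role of the sample size. Lower bounds show that neither the smoothness threshold nor the rate can be improved. For fixed $p$, our conclusions are Besov versions of those of Wang, Brown and Cai. The new point is that they persist up to $p=n-o(n)$, for covariates which may be discrete, heavy tailed or of high leverage.

The ingredients of the estimator are classical: piecewise least squares (Chen, 1988), binning before thresholding (Brown, Cai and Zhou, 2008), and the penalty of Birgé and Massart (2001). Our contribution is the analysis. In this range of dimensions $X^TX/n$ need not concentrate, so we condition on the unordered perturbations and use only the randomness of their order. The effect of the trend is controlled by exact second moments of minors of a permutation. The orthogonality relations behind these moments are used for expected characteristic polynomials by Hall, Puder and Sawin (2018) and Marcus (2020).

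Section 2 specifies the model and the wavelet notation. Section 3 re-examines Huber's estimator and defines our procedure. Section 4 states the main results. The Appendix discusses the assumptions and contains the proofs.

## 2 The partly linear model and its wavelet transform

### 2.1 The setup

We write (1) as $Y=X\beta_0+F+U$, with $n$ a power of two and $1\le p\le n-2$, and put
$$m=n-p-1 .$$
The variance $\sigma^2>0$ is fixed. The dimension $p$, the design, $\beta_0$ and $f$ may all depend on $n$, so our asymptotic statements are uniform.

We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|_\pi$ for the $\ell^\pi$ norm and $\|\cdot\|_2$ for the norm of $L^2[0,1]$. The letter $c$ denotes positive constants independent of $n$ and $p$.

### 2.2 Wavelet expansion and Besov balls

Let $\varphi,\psi$ be a compactly supported $\mathcal C^1$ scaling function and wavelet, with $\int\varphi=1$. We use the periodized orthonormal basis $\{1\}\cup\{\psi_{jl}:j\ge0,\ 0\le l<2^j\}$ and write $d_j=(\langle f,\psi_{jl}\rangle)_l$. For $k=2^{j_1}$, the discrete wavelet transform $W_k$ is the orthogonal matrix which maps $(\langle f,\varphi_{j_1l}\rangle)_l$ to
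$$d^{(k)}=\Big(\int f,\ d_0,\dots,d_{j_1-1}\Big).$$

For fixed $0<\pi\le\infty$, $s>1/\pi$ and $L>0$, let
$$\mathcal B^s_\pi(L)=\Big\{f:\ \sup_{j\ge0}\,2^{j(s+1/2-1/\pi)}|d_j|_\pi\le L\Big\}.$$
Each $f$ is identified with the sum of its uniformly convergent wavelet series, and $\int f$ is unrestricted. If the regularity and the number of vanishing moments of $\psi$ exceed $s$, every ball of the periodic space $B^s_{\pi,r}$ lies in such a set.

Put $s'=s-(1/\pi-1/2)_+$ and $\alpha=\min(s',3/4)$. Then $\|d_j\|\le L2^{-js'}$, and
$$\text{either }\alpha=s\text{ or }\alpha>1/2.\tag{3}$$

### 2.3 Specification of the design

As in Rice (1986) and Speckman (1988), the covariates have a trend.

**(B1)** $X_i=g(t_i)+\xi_i$, where $g:[0,1]\to\mathbb R^p$ is deterministic and unknown. The vectors $\xi_1,\dots,\xi_n$ are exchangeable and independent of $U$. The matrix $\Xi$ with rows $(\xi_i-\bar\xi)^T$ has rank $p$ with probability tending to one.

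Let $G=X-\Xi$ and $\Sigma=(\Xi^T\Xi)^{-1}$. An oracle who knew $G$ and $G\beta_0+F$ could regress $\Xi\beta_0+U$ on $\Xi$ and obtain
$$\beta^\circ=\beta_0+\Sigma\,\Xi^TU .$$
Given the design, $\beta^\circ$ has law $\mathcal N(\beta_0,\sigma^2\Sigma)$. When $g$ is constant, it is the least squares estimator for $f$ known up to an intercept.

Cut $\{1,\dots,n\}$ into $k=2^{j_1}$ consecutive blocks of equal length. Let $K$ be the projection which replaces each entry of a vector by the mean of its block. The size and the roughness of the trend are measured by
$$\mu^2=\frac mn\operatorname{tr}(G\Sigma G^T),\qquad \tau^2=\frac mn\operatorname{tr}\big((I-K)G\Sigma G^T\big).$$
The normalization reflects the fact that $m\Sigma$ plays the role of the inverse covariance of $\xi_i$; see Appendix A.

## 3 Huber's M-estimation and a two-step thresholding procedure

Let $A=W_nX$, $Z=W_nY$, $\theta_0=W_nF$ and $\varepsilon=W_nU$. For a fixed level $j_0$, the estimator of Gannaz (2007) minimizes
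$$\tfrac12\|Z-A\beta-\theta\|^2+\lambda_H\sum_{i>2^{j_0}}|\theta_i|,\qquad \lambda_H=\sigma\sqrt{2\log n}.\tag{4}$$
Its component $\hat\beta^H$ minimizes $\sum_{i>2^{j_0}}\rho(Z_i-A_i^T\beta)$, where $\rho'$ is truncation at $\pm\lambda_H$. The function $\hat f^H$ has coefficients $n^{-1/2}\hat\theta$, where $\hat\theta$ is obtained by soft thresholding of $Z-A\hat\beta^H$. The rates (2) are stated under four assumptions:

- (A1) $X^TF/n\to0$.
- (A2) $X^TX/n$ has an invertible limit.
- (A3) $n^{-1}\sum_iA_iA_i^T\,1\{|\theta_{0i}+\varepsilon_i|\le\lambda_H\}$ has an invertible limit in $L^2$.
- (A4) $\max_iA_i^T(A^TA)^{-1}A_i\to0$.

Some further structure on the design, such as (B1), is indispensable.

**Proposition 1.** *Let $p=1$ and let $r_n\to0$ be arbitrary. There are a fixed $f\in\mathcal B^{3/4}_\infty(1)$ and deterministic designs satisfying (A1)–(A4) such that, with probability tending to one, $|\hat\beta^H-\beta_0|\ge r_n$ and $\|\hat f^H-f\|_2\ge r_n$.*

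The gap in the original proof is in its Appendix B.1. Bernstein's inequality is applied there to multiples of $\rho'(\theta_{0i}+\varepsilon_i)$, which are not centred.

Our procedure is as follows.

1. Put $\hat\Sigma=(X^T(I-K)X)^{-1}$, with a generalized inverse if necessary. Compute
$$\hat\beta_n=\hat\Sigma X^T(I-K)Y,\qquad \hat\sigma^2=\frac{\|(I-K)(Y-X\hat\beta_n)\|^2}{n-p-k}.$$
2. Let $\bar y\in\mathbb R^k$ be the vector of block means of $Y-X\hat\beta_n$, and let $z=k^{-1/2}W_k\bar y$. For a set $S$ of detail indices with $N_j$ elements at level $j$, put $h(S)=\sum_jN_j\log(e2^j/N_j)$, empty levels contributing zero. Let $\hat S$ maximize
$$\|z_S\|^2-\lambda^2h(S),\qquad\lambda=6\hat\sigma/\sqrt m .$$
The estimator $\hat f_n$ has the scaling coefficient of $z$, the detail coefficients $z_{\hat S}$, and no others.

**Remark 1.** Step 1 solves (4) in the Haar basis with $j_0=j_1$ and an infinite threshold. The symmetry of the Haar blocks is used in the proof to remove a bias term. Step 2 is hard thresholding, computed by one sort per level. Neither step uses $s,\pi,L,\sigma$ or any knowledge of $g$.

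## 4 Asymptotic properties

We need one condition on the number of blocks and one on the trend.

**(B2)** $m\to\infty$, $k(\log m)^4/m\to0$ and $\log k/\log m\to1$.

**(B3)** $\tau=O_P(k^{-\gamma})$ for some fixed $\gamma>0$.

The choice $k\asymp m/(\log m)^5$ is always admissible, so (B2) restricts the model only through $n-p\to\infty$. Put
$$\delta_n=\sqrt{k/m}+k^{-\alpha}+k^{-\gamma}+\sqrt m\,k^{-\alpha-\gamma}.$$

**Theorem 1.** *Assume (B1)–(B3) and $f\in\mathcal B^s_\pi(L)$ with $s>1/\pi$.*

*(i) For any sequence of deterministic nonzero matrices $C$ with $p$ rows,*
$$\|C^T(\hat\beta_n-\beta^\circ)\|=O_P(\delta_n)\sqrt{\operatorname{tr}(C^T\Sigma C)} .$$

*(ii) If $s+\gamma>1/2$, then $\delta_n\to0$. For any sequence of deterministic nonzero $a\in\mathbb R^p$,*
$$\frac{a^T(\hat\beta_n-\beta_0)}{\sigma\sqrt{a^T\Sigma a}}\xrightarrow{d}\mathcal N(0,1).$$

*(iii) We have $\|\hat f_n-f\|_2=O_P\big(m^{-s/(1+2s)}+(1+\delta_n)\mu/\sqrt m\big)$. In particular, if $\mu=O_P(1)$, then for every $\gamma>0$*
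$$\|\hat f_n-f\|_2=O_P\big((n-p)^{-s/(1+2s)}\big).$$

The following special case can be compared directly with (2).

**Corollary 1.** *Let $p$ be fixed, and let the $\xi_i$ be i.i.d. and centred, with a fixed law of invertible covariance $V$. Let $g$ be a fixed $\gamma$-Hölder function, $0<\gamma\le1$. Under (B1), (B2), and for $f\in\mathcal B^s_\pi(L)$ with $s+\gamma>1/2$,*
$$\sqrt n(\hat\beta_n-\beta_0)=V^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_iu_i+o_P(1),\qquad \|\hat f_n-f\|_2=O_P\big(n^{-s/(1+2s)}\big).$$

The limiting covariance $\sigma^2V^{-1}$ is the semiparametric efficiency bound (Chamberlain, 1992). For polynomial trends $\gamma=1$, so the whole range $s>1/\pi$ is covered.

We now state the lower bounds. Both hold even if $\sigma$ is known.

**Theorem 2.** *(i) Consider any design as in (B1) for which the event $\{\operatorname{rank}\Xi=p,\ \mu^2\le m/32\}$ has probability at least $1/2$. Then*
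$$\inf_{\tilde f}\ \sup_{\beta_0\in\mathbb R^p,\ f\in\mathcal B^s_\pi(L)}\mathbb P\big(\|\tilde f-f\|_2\ge c\,m^{-s/(1+2s)}\big)\ge\frac18,$$
*where $c>0$ depends only on $s,L,\sigma$ and the wavelet.*

*(ii) Let $s+\gamma<1/2$, and let $p=p_n$ and $k=k_n$ be any sequences satisfying (B2). There is $\eta>0$ with the following property. For every sequence of estimators $\tilde\beta$, some sequence of models satisfying (B1), (B3) and $f\in\mathcal B^s_\pi(L)$ has*
$$\liminf_{n\to\infty}\ \mathbb P\big(|\tilde\beta_1-\beta_{0,1}|\ge m^\eta\sqrt{\Sigma_{11}}\big)\ge\frac12 .$$

Part (i) holds design by design, so the rate for $f$ is not merely a worst case over the law of the covariates. It also shows that $n-p\to\infty$ is necessary for uniform consistency on these designs. Part (ii) shows that below the threshold of Theorem 1(ii) every estimator loses a power of $m$ against the oracle. The term $\mu/\sqrt m$ is discussed in Appendix A.

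### 4.1 Estimation of the variance

The oracle standard error can be estimated from the data.

**Proposition 2.** *Under the assumptions of Theorem 1, $\hat\sigma\to\sigma$ and $a^T\hat\Sigma a/a^T\Sigma a\to1$ in probability, for any sequence of deterministic nonzero $a$.*

Hence, when $s+\gamma>1/2$, the usual interval built from $a^T\hat\beta_n$ and $\hat\sigma(a^T\hat\Sigma a)^{1/2}$ has asymptotically the nominal level and the length of the oracle interval.

## Conclusion

A single explicit procedure attains the oracle law for the linear part and the adaptive minimax rate for the nonparametric part, for any number of covariates with $n-p\to\infty$. The boundary case $s+\gamma=1/2$ and the exact rate for $\beta_0$ below it are not determined here. The tuning constants were chosen for the asymptotic theory and have not been optimized for finite samples.

## 5 Appendix

### Appendix A. Discussion of the assumptions

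**No trend, arbitrary law.** If $g$ is constant, then $\tau=0$ and (B3) holds for every $\gamma$. Theorem 1(ii) then requires of the design only exchangeability, full rank and $n-p\to\infty$. This covers Cauchy covariates and indicators of randomly assigned factor levels. Centring the covariates makes $G=0$, leaves $\hat\beta_n$ and $\hat\sigma$ unchanged, and shifts $\hat f_n$ by a constant. So $f-\int f$ is estimated at the rate $m^{-s/(1+2s)}$ with no further condition.

**Hölder trends.** Suppose that $\|\Sigma\|=O_P(1/m)$ and $\|g(t)-g(t')\|\le c|t-t'|^\gamma$. Each row of $(I-K)G$ has norm at most $ck^{-\gamma}$, so (B3) holds. If moreover $\sup_t\|g(t)\|+\|\bar\xi\|=O_P(1)$, then $\mu=O_P(1)$. In the setting of Corollary 1, $n\Sigma\to V^{-1}$ and $\bar\xi\to0$ in probability. The corollary therefore follows from Theorem 1 with $C=I_p$.

**Gaussian covariates, arbitrary dimension.** Let the $\xi_i$ be i.i.d. $\mathcal N(0,V)$ with any invertible $V=V_n$. Then $\Xi^T\Xi$ is Wishart and independent of $\bar\xi$, and $\mathbb E\Sigma=V^{-1}/(m-1)$. Suppose that $V^{-1/2}g$ is bounded by $c$ and $\gamma$-Hölder with constant $c$, in Euclidean norm. Then
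$$\mathbb E\tau^2\le\frac m{m-1}c^2k^{-2\gamma},\qquad\mathbb E\mu^2\le\frac m{m-1}\Big(c^2+\frac pn\Big).$$
Thus (B3) holds and $\mu=O_P(1)$, however slowly $n-p$ grows.

**The term $\mu/\sqrt m$ cannot be dropped in general.** Let $\Xi$ be a random row permutation of a fixed matrix, and let every row of $G$ equal $g_0^T\neq0$. Put $b=\sigma\Sigma g_0/(g_0^T\Sigma g_0)^{1/2}$. The parameters $(\beta_0,f)$ and $(\beta_0+b,f-g_0^Tb)$ give laws with Kullback divergence $\|\Xi b\|^2/(2\sigma^2)=1/2$. Their functions differ by $\sigma\mu/\sqrt m$.

### Appendix B. Proofs of the main results

#### B.1. Preliminary results

Let $\bar f\in\mathbb R^k$ be the vector of block means of $F$, and put $\omega=n^{-1/2}\|(I-K)F\|$.

**Lemma 1.** *For $f\in\mathcal B^s_\pi(L)$ and $k=2^{j_1}\le n$,*
$$\omega+\|k^{-1/2}W_k\bar f-d^{(k)}\|+\Big(\sum_{j\ge j_1}\|d_j\|^2\Big)^{1/2}\le cLk^{-\alpha}.$$

*Proof.* The bound on the third term follows from $\|d_j\|\le L2^{-j\alpha}$.

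Let $I_l$ be an arc of the circle, of length at most $c/k$, containing block $l$ and the support of $\varphi_{j_1l}$. We have $\int\sqrt k\varphi_{j_1l}=1$ and $\int\sqrt k|\varphi_{j_1l}|\le c$. So the first two terms are at most $c\,\mathcal O(f)$, where $\mathcal O$ is the seminorm given by $\mathcal O(f)^2=k^{-1}\sum_l\operatorname{osc}(f,I_l)^2$.

Let $f_j$ be the component of $f$ at level $j$. Let $d^*_{jl}$ be the largest modulus of a coefficient of level $j$ whose wavelet meets $I_l$.

If $j<j_1$, then $\operatorname{osc}(f_j,I_l)\le ck^{-1}2^{3j/2}d^*_{jl}$, and each wavelet meets at most $ck2^{-j}$ arcs. Hence
$$\mathcal O(f_j)\le c\,2^jk^{-1}\|d_j\|\le cLk^{-1}2^{j(1-\alpha)}.$$
If $j\ge j_1$, then $\operatorname{osc}(f_j,I_l)\le c2^{j/2}d^*_{jl}$, and each wavelet meets at most $c$ arcs. Hence
$$\mathcal O(f_j)\le ck^{-1/\max(\pi,2)}2^{j/2}|d_j|_\pi\le cLk^{-1/\max(\pi,2)}2^{-j(s-1/\pi)}.$$
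Summing over $j$ gives $\mathcal O(f)\le cL(k^{-\alpha}+k^{-s'})$. ∎

From now on $\mathbf e=n^{-1/2}(1,\dots,1)^T$ and $\mathcal H=\mathbf e^\perp$. We denote by $\Pi$ a uniform random permutation matrix; it acts orthogonally on $\mathcal H$. The next lemma inverts a perturbation of $\Pi$ whose operator norm may be large.

**Lemma 2.** *Let $M$ be a fixed linear map of $\mathcal H$ with $\epsilon:=\|M\|_F^2/(n-2)\le1/2$. There are a scalar $\Delta$ and a linear map $N$ of $\mathcal H$, both functions of $\Pi$, such that*
$$(\Pi+M)^T(\Pi+N)=\Delta I_{\mathcal H},\qquad\mathbb E(\Delta-1)^2\le2\epsilon .$$
*Moreover, for all fixed matrices $C,D$ with columns in $\mathcal H$,*
$$\mathbb E\|C^T\Pi D\|_F^2=\frac{\|C\|_F^2\|D\|_F^2}{n-1},\qquad\mathbb E\|C^TND\|_F^2\le6\epsilon\,\frac{\|C\|_F^2\|D\|_F^2}{n-1}.\tag{5}$$
*In particular, $\mathbb E\|ND\|_F^2\le6\epsilon\|D\|_F^2$.*

*Proof.* We work in $\mathcal H$, of dimension $\nu=n-1$. The exterior powers $\wedge^r\mathcal H$, $0\le r\le\nu$, are irreducible representations of the symmetric group over $\mathbb C$ (Fulton and Harris, 1991, Proposition 3.12). They are pairwise non-isomorphic, since a transposition is a reflection and so has normalized trace $1-2r/\nu$ on $\wedge^r\mathcal H$.

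Write $\Pi$ in any fixed orthonormal bases of its source and target. Its minors are matrix coefficients of these representations. By Schur's orthogonality relations, all its minors, including the empty one, are mutually orthogonal in $L^2$. A minor of order $r$ has second moment $\binom\nu r^{-1}$.

Let $q\in\{\nu-1,\nu\}$, and let $\Pi_q,M_q$ be the leading $q\times q$ blocks. The determinant of $\Pi_q+M_q$ is the signed sum of the products of a minor of $M_q$ and the complementary minor of $\Pi_q$. By the Cauchy–Binet formula, the squared minors of order $r$ of $M_q$ add up to the $r$-th elementary symmetric function of the eigenvalues of $M_q^TM_q$. By Maclaurin's inequality this is at most $\binom qr\epsilon^r$. Therefore
$$\mathbb E\big(\det(\Pi_q+M_q)-\det\Pi_q\big)^2\le\sum_{r=1}^q\frac{\binom qr}{\binom\nu{q-r}}\epsilon^r .\tag{6}$$
For $q=\nu$ the right side is at most $2\epsilon$. For $q=\nu-1$ it is at most $\nu^{-1}\sum_{r\ge1}(r+1)\epsilon^r\le6\epsilon/\nu$.

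Let $\operatorname{cof}$ denote the cofactor matrix, so that $\operatorname{cof}\Pi=(\det\Pi)\Pi$. Define
$$\Delta=\frac{\det(\Pi+M)}{\det\Pi},\qquad N=\frac{\operatorname{cof}(\Pi+M)-\operatorname{cof}\Pi}{\det\Pi}.$$
The identity of the lemma is Cramer's rule, and (6) with $q=\nu$ bounds $\mathbb E(\Delta-1)^2$.

For unit vectors $x,y\in\mathcal H$, choose a target basis ending with $x$ and a source basis ending with $y$. Then $|x^TNy|=|\det(\Pi_{\nu-1}+M_{\nu-1})-\det\Pi_{\nu-1}|$, so $\mathbb E(x^TNy)^2\le6\epsilon/\nu$. Also $\mathbb E(x^T\Pi y)^2=1/\nu$. Summing over pairs of columns gives (5). The last claim is the case where $C$ is an orthonormal basis of $\mathcal H$. ∎

Let $B$ be an $n\times(k-1)$ matrix with orthonormal columns such that $BB^T=K-\mathbf e\mathbf e^T$. Its rows satisfy $\|B_i\|^2\le k/n$.

**Lemma 3.** *Let $R_0$ be any fixed $n\times m$ matrix with orthonormal columns, and let $2\le k\le m$. Then*
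$$\mathbb E\Big\|\frac nmB^T\Pi R_0R_0^T\Pi^TB-I\Big\|\le c(\log m)^2\sqrt{k/m}.$$

*Proof.* We use Corollary 10.3 of Mackey et al. (2014), which Chiclana (2026) also applies to permuted orthogonal matrices. Let $A_{ij}$, $1\le i,j\le n'$, be fixed symmetric $d\times d$ matrices with sum zero and norms at most $r$. Put $v^2=\|\sum_{ij}A_{ij}^2\|/n'$. The corollary states that, for a uniform permutation $\varpi$, the probability that $\|\sum_iA_{i\varpi(i)}\|\ge x$ is at most $2d\exp\{-x^2/(c(v^2+rx))\}$. Hence
$$\mathbb E\Big\|\sum_iA_{i\varpi(i)}\Big\|\le c(v+r)\log(2d).\tag{7}$$

Let $D$ consist of $n/2$ rows of $B$, and let $C$ be a fixed $(n/2)\times a$ matrix with $a\le m$. We claim that
$$\mathbb E\Big\|\sum_iC_iD_{\varpi(i)}^T\Big\|\le c\,\frac{\log m}{\sqrt n}\,\|C\|\Big(\Big\|\sum_iD_i\Big\|+\sqrt{\max(a,k)}\Big).\tag{8}$$
Indeed, the mean row $\bar C$ contributes at most $\|C\|\|\sum_iD_i\|\sqrt{2/n}$. For the rest, apply (7) to the symmetric dilations of $(C_i-\bar C)D_j^T$. For these, $r\le\|C\|\sqrt{k/n}$ and $v^2\le2\|C\|^2\max(a,k)/n$.

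Let $P^0=R_0R_0^T$. The matrix to be studied is $\sum_{i,j}P^0_{ij}B_{\varpi(i)}B_{\varpi(j)}^T$, where $\varpi$ is the permutation associated with $\Pi$.

*Diagonal terms.* Apply (7) to $A_{ij}=(P^0_{ii}-m/n)B_jB_j^T$. Here $r\le k/n$. Also $v^2\le mk/n^2$, since $\sum_i(P^0_{ii}-m/n)^2\le m$. So the diagonal terms add up to $(m/n)I$, with an error of expected norm at most $c\log m\,\sqrt{mk}/n$.

*Off-diagonal terms.* We use the usual splitting argument for decoupling (de la Peña and Giné, 1999). For $|\mathcal I|=n/2$, put $\Theta_{\mathcal I}=\sum_{i\in\mathcal I}R_{0,i}B_{\varpi(i)}^T$. The off-diagonal sum equals $4(n-1)/n$ times the average over $\mathcal I$ of $\Theta_{\mathcal I^c}^T\Theta_{\mathcal I}$.

Fix $\mathcal I$ and let
$$w=\Big\|\sum_{i\in\mathcal I}B_{\varpi(i)}\Big\|=\Big\|\sum_{i\notin\mathcal I}B_{\varpi(i)}\Big\|.$$
By (5), $\mathbb Ew^2\le k$. Given the set $\varpi(\mathcal I)$, the restrictions of $\varpi$ to $\mathcal I$ and $\mathcal I^c$ are independent uniform bijections.

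First apply (8) on $\mathcal I$, with $C_i=\Theta_{\mathcal I^c}^TR_{0,i}$. Here $a=k-1$ and $\|C\|\le\|\Theta_{\mathcal I^c}\|$. Then apply (8) on $\mathcal I^c$, with $C_i=R_{0,i}$ and $a=m$. This gives
$$\mathbb E\|\Theta_{\mathcal I^c}^T\Theta_{\mathcal I}\|\le c\frac{(\log m)^2}n\,\mathbb E\big[(w+\sqrt k)(w+\sqrt m)\big]\le c(\log m)^2\frac{\sqrt{mk}}n .$$
Multiplying both bounds by $n/m$ concludes the proof. ∎

#### B.2. Variables transform

Permuting the $\xi_i$ by an independent uniform permutation changes neither their law nor the values of $G,\Sigma,\mu,\tau$. After conditioning, we may therefore assume that $\Xi=\Pi\Xi_0$, with $\Xi_0$ of rank $p$ and with $\Xi_0,G$ deterministic.

We prove the upper bounds along arbitrary sequences of such designs with $\tau\le c_1k^{-\gamma}$. The bounds are then uniform over these designs and can be integrated. Letting $c_1\to\infty$ gives them under (B1)–(B3).

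Let $Q_0=\Xi_0\Sigma^{1/2}$, and complete it by an $n\times m$ matrix $R_0$ into an orthonormal basis of $\mathcal H$. Put
$$Q=\Pi Q_0,\quad R=\Pi R_0,\quad\Gamma=G\Sigma^{1/2},\quad M=(I-K)\Gamma Q_0^T,\quad H=(I-K)F .$$
Then $X\Sigma^{1/2}=Q+\Gamma$, $\|\Gamma\|_F^2=n\mu^2/m$ and $\|H\|=\sqrt n\,\omega$. Lemma 2 applies with $\epsilon\le2\tau^2/m$. Define
$$\tilde X=(\Pi+M)Q_0=Q+(I-K)\Gamma,\qquad\tilde Q=Q+NQ_0,\qquad\tilde R=R+NR_0 .$$
Since $(\Pi+M)R_0=R$, Lemma 2 gives
$$\tilde X^T\tilde Q=\Delta I_p,\qquad\tilde X^T\tilde R=0,\qquad R^T\tilde R=\Delta I_m.\tag{9}$$
Let $P$ and $\tilde P$ be the orthogonal projections on the spans of $R$ and $\tilde R$. When $\Delta\ne0$, $\tilde P$ projects on the orthogonal complement of the columns of $(\tilde X,\mathbf e)$.

Put $\Omega=\tilde R^T\tilde R$, $T=\sqrt{n/m}\,R^TB$ and $x=\sqrt{n/m}\,R^TH$. Define $\tilde T,\tilde x$ in the same way from $\tilde R$. Lemmas 2 and 3 give
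$$\begin{gathered}|\Delta-1|+\|NR_0\|_F+\|\Omega-I\|+\|\tilde T-T\|=O_P(\tau),\qquad\|T^TT-I\|=o_P(1),\\ \|x\|=O_P(\sqrt n\,\omega),\qquad\|\tilde x-x\|=O_P(\sqrt n\,\tau\omega).\end{gathered}\tag{10}$$
In particular,
$$\frac nmB^T\tilde PB=\tilde T^T\Omega^{-1}\tilde T=I+o_P(1),\qquad\|\tilde PH\|=O_P(\sqrt m\,\omega).\tag{11}$$
So, with probability tending to one, $(\tilde X,B,\mathbf e)$ has full column rank and all the inverses below exist.

Let $\Lambda=(B^TPB)^{-1}B^TP$ and $\tilde\Lambda=(B^T\tilde PB)^{-1}B^T\tilde P$. Both have norm $O_P(\sqrt{n/m})$. Moreover
$$\Lambda H=(T^TT)^{-1}T^Tx,\qquad\tilde\Lambda H=(\tilde T^T\Omega^{-1}\tilde T)^{-1}\tilde T^T\Omega^{-1}\tilde x .$$
By (10), the matrices multiplying $x$ and $\tilde x$ are $O_P(1)$ and differ by $O_P(\tau)$. Hence
$$\|\tilde\Lambda H\|=O_P(\sqrt n\,\omega),\qquad\|(\tilde\Lambda-\Lambda)H\|=O_P(\sqrt n\,\tau\omega).\tag{12}$$

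Let $\hat b=\Sigma^{-1/2}(\hat\beta_n-\beta_0)$. Since $(I-K)X\Sigma^{1/2}=(I-K)\tilde X$, the vector $\hat b$ is the coefficient of $\tilde X$ in the regression of $H+U$ on $(\tilde X,B,\mathbf e)$. Let $P_*$ be the residual projection of this regression, so that $P_*=P_*\tilde P$. The Frisch–Waugh formula gives
$$H+U=\tilde X\hat b+B\tilde\Lambda(H+U)+\mathbf e\mathbf e^TU+P_*(H+U).\tag{13}$$

#### B.3. The linear part: Theorem 1(i), (ii) and Proposition 2

Let $D$ be a deterministic matrix with $p$ rows and $\|D\|_F=1$. Multiplying (13) by $D^T\tilde Q^T$ and using (9), we get
$$D^T\hat b=\Phi^T(H+U),\qquad\Phi=\Delta^{-1}(I-\tilde\Lambda^TB^T-P_*)\tilde QD .$$
By Lemma 2,
$$\begin{gathered}\|NQ_0D\|_F=O_P(\tau),\qquad\|B^TQD\|_F=O_P(\sqrt{k/n}),\\ \|B^TNQ_0D\|_F=O_P(\tau/\sqrt n),\qquad\|H^TNQ_0D\|=O_P(\tau\omega).\end{gathered}\tag{14}$$
Since $R^TQ=0$, we have $\|\tilde PQ\|=\|\Omega^{-1/2}(NR_0)^TQ\|=O_P(\tau)$. Therefore
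$$\|P_*\tilde QD\|_F\le\|\tilde PQ\|+\|NQ_0D\|_F=O_P(\tau).\tag{15}$$

**The noise term.** We have $\Delta\Phi-QD=NQ_0D-\tilde\Lambda^TB^T\tilde QD-P_*\tilde QD$. By (10), (14) and (15),
$$\|\Phi-QD\|_F=O_P\big(\sqrt{k/m}+\tau\big).\tag{16}$$
Since $U$ is independent of the design, $\|(\Phi-QD)^TU\|$ satisfies the same bound.

**The bias without trend.** Let $\Phi_0=(I-\Lambda^TB^T)QD$, with $\Phi_0=0$ if $B^TPB$ is singular. By (14), $\|\Phi_0\|_F=O_P(1)$.

Let $\Pi'$ be independent of $\Pi$ and uniform on the group of permutations which map blocks to blocks. Such permutations preserve the span of $B$, and $\Lambda^TB^T$ depends on $B$ only through this span. Hence $\Phi_0(\Pi'\Pi)=\Pi'\Phi_0(\Pi)$. It follows that $\Phi_0^TH$ has the same law as $\Phi_0^T\Pi'^TH$.

Each block of $\Pi'^TH$ is exchangeable, has sum zero, and has expected squared norm $\|H\|^2/k$. Different blocks are uncorrelated. So the covariance of $\Pi'^TH$ is $\|H\|^2(I-K)/(n-k)$, which has norm at most $2\omega^2$. Conditioning on $\Pi$, we obtain
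$$\|\Phi_0^TH\|=O_P(\omega).\tag{17}$$

**The effect of the trend.** By the definitions of $\Phi$ and $\Phi_0$,
$$\Delta\Phi^TH-\Phi_0^TH=(NQ_0D)^T(H-B\tilde\Lambda H)-(B^TQD)^T(\tilde\Lambda-\Lambda)H-(P_*\tilde QD)^T\tilde PH .$$
By (11), (12), (14) and (15), the three terms are $O_P(\tau\omega)$, $O_P(\sqrt k\,\tau\omega)$ and $O_P(\sqrt m\,\tau\omega)$. Together with (16), (17) and Lemma 1, this gives
$$\|D^T(\hat b-Q^TU)\|=O_P\big(\sqrt{k/m}+\tau+\omega+\sqrt m\,\tau\omega\big)=O_P(\delta_n).\tag{18}$$

Since $\beta^\circ-\beta_0=\Sigma^{1/2}Q^TU$, the choice $D=\Sigma^{1/2}C/\|\Sigma^{1/2}C\|_F$ proves (i).

If $s+\gamma>1/2$, then $\alpha+\gamma>1/2$ by (3), and $\delta_n\to0$ by (B2). The standardized variable $a^T(\beta^\circ-\beta_0)/(\sigma\sqrt{a^T\Sigma a})$ is exactly $\mathcal N(0,1)$, so (ii) follows.

**Proposition 2.** Take $C=a$. Computing the conditional variance of $a^T\hat\beta_n$ in two ways gives $a^T\hat\Sigma a/a^T\Sigma a=\|\Phi\|^2$. This tends to one by (16).

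Next, $(I-K)(Y-X\hat\beta_n)=P_*(H+U)$. Given the design, $\|P_*U\|^2/\sigma^2$ is chi-squared with $n-p-k\sim m$ degrees of freedom. By (11), $\|P_*H\|=o_P(\sqrt m)$. Thus $\hat\sigma\to\sigma$ in probability. ∎

#### B.4. The functional part: Theorem 1(iii)

**Reduction to a sequence model.** From (13),
$$K(Y-X\hat\beta_n)=KF+(B\tilde\Lambda U+\mathbf e\mathbf e^TU)+(B\tilde\Lambda H-K\Gamma\hat b).$$
Given the design, the first bracket is centred Gaussian with covariance $\sigma^2\{B(B^T\tilde PB)^{-1}B^T+\mathbf e\mathbf e^T\}$. For the second bracket, use (12) and, if $\Gamma\ne0$, use (18) with $D=\Gamma^T/\|\Gamma\|_F$. Its norm is $\sqrt n\,O_P(\omega+(1+\delta_n)\mu/\sqrt m)$.

The map which sends $K(Y-X\hat\beta_n)$ to $z$ is $n^{-1/2}$ times an isometry. By Lemma 1,
$$z=\theta+\zeta,\qquad\|\theta-d^{(k)}\|=O_P\big(k^{-\alpha}+(1+\delta_n)\mu/\sqrt m\big),\tag{19}$$
where $\zeta$ is conditionally centred Gaussian. By (11) and Proposition 2, with probability tending to one, the conditional covariance of $\zeta$ is at most $vI$ with $v=1.1\sigma^2/m$, and $\lambda^2\ge32v$. The vector $\theta$ may depend on $\zeta$; the argument below allows this.

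**An oracle inequality.** We follow Birgé and Massart (2001). On the design event where the covariance bound holds, the conditional expectation of $\exp(\|\zeta_S\|^2/(4v))$ is at most $2^{|S|/2}$. There are at most $(e2^j/r)^r$ subsets of size $r$ at level $j$. So, conditionally on the design,
$$\mathbb E\sum_{S\subset\text{level }j}\exp\Big(\frac{\|\zeta_S\|^2}{4v}-2h(S)\Big)\le\sum_{r\ge0}(\sqrt2/e)^r\le3 .$$
Let $\Upsilon=\max_S\{\|\zeta_S\|^2-8vh(S)\}\ge0$. This maximum splits over levels, and Jensen's inequality bounds its conditional expectation by $4vj_1\log3$. Thus $\Upsilon=O_P(\log m/m)$, and with probability tending to one
$$\|\zeta_S\|^2\le\lambda^2h(S)/4+\Upsilon\quad\text{for all }S.\tag{20}$$

Fix $S$, take complements among the detail indices, and put $\mathcal E=\|\theta_{S^c}\|^2+\lambda^2h(S)+\Upsilon$. The definition of $\hat S$ and (20) give
$$\|z_{S\setminus\hat S}\|^2+\lambda^2h(\hat S)\le\|z_{\hat S\setminus S}\|^2+\lambda^2h(S)\le2\mathcal E+\lambda^2h(\hat S)/2 .$$
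Hence $\|z_{S\setminus\hat S}\|^2\le2\mathcal E$ and $\lambda^2h(\hat S)\le4\mathcal E$. By (20) again, the squared error in estimating the details of $\theta$ is
$$\|\zeta_{\hat S}\|^2+\|\theta_{\hat S^c}\|^2\le\|\zeta_{\hat S}\|^2+\|\theta_{S^c}\|^2+2\|z_{S\setminus\hat S}\|^2+2\|\zeta_S\|^2\le c\,\mathcal E.\tag{21}$$

**Choice of $S$.** Let $2^{j_*}\asymp m^{1/(1+2s)}$. Let $S$ contain all levels up to $j_*$ and, at each level $j=j_*+i<j_1$ with $i\ge1$, the $\lfloor2^{j_*}/i^3\rfloor$ coefficients of $d_j$ of largest modulus. Then
$$h(S)\le2^{j_*}\Big(2+\sum_{i\ge1}i^{-3}\log(e2^ii^3)\Big)\le c2^{j_*}.$$
If $\pi\ge2$, the energy discarded at level $j$ is at most $L^22^{-2js}$. If $\pi<2$, each discarded coefficient is at most $|d_j|_\pi(2^{j_*}/i^3)^{-1/\pi}$ in modulus. The discarded energy is then at most
$$(2^{j_*}/i^3)^{1-2/\pi}|d_j|_\pi^2\le L^22^{-2j_*s}\,i^{6/\pi}2^{-2is'}.$$
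In both cases $\|d^{(k)}_{S^c}\|^2+\lambda^2h(S)=O_P(m^{-2s/(1+2s)})$.

The noise in the scaling coefficient is $O_P(m^{-1/2})$, and the levels $j\ge j_1$ are bounded in Lemma 1. By (3) and (B2), $k^{-\alpha}=o(m^{-s/(1+2s)})$. So (19) and (21) prove the first claim of (iii). The second follows because $(1+\delta_n)/\sqrt m\le4m^{-1/2}+k^{-\alpha}$. ∎

#### B.5. Proof of Theorem 2

**Part (i).** Use the construction of B.2 with $\mathbf e\mathbf e^T$ in place of $K$. On the event in the statement, $\epsilon\le2\mu^2/m\le1/16$. So $|\Delta|\ge1/2$ has conditional probability at least $1/2$. Let $\mathcal A$ be the intersection of these two events, so that $\mathbb P(\mathcal A)\ge1/4$.

On $\mathcal A$, $\tilde P$ projects on the orthogonal complement of $(X,\mathbf e)$. By (9), the singular values of $\tilde R$ are at least $1/2$. By (5), every fixed $F$ therefore satisfies
$$\mathbb E\big[\|\tilde PF\|^2\mid\mathcal A\big]\le4\,\mathbb E\big[\|\tilde R^TF\|^2\mid\mathcal A\big]\le c\,\frac mn\|F\|^2.\tag{22}$$

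Let $2^j$ be the smallest power of two not less than $\max(8,m^{1/(1+2s)})$. For $w\in\{0,1\}^{2^j}$ and $0<\kappa\le L$, put
$$f_w=\kappa2^{-j(s+1/2)}\sum_lw_l\psi_{jl}.$$
Then $f_w\in\mathcal B^s_\pi(L)$ and $\sup|f_w|\le c\kappa2^{-js}$. The Varshamov–Gilbert bound provides $w=0$ and at least $2^{2^j/8}$ other words whose functions are pairwise at distance at least $\kappa2^{-js}/\sqrt8$.

Take $f=f_w+c_0$, where $c_0$ and the coordinates of $\beta_0$ are independent $\mathcal N(0,\varrho^2)$ variables. Let $\mathbb P_w$ be the resulting law of $(X,Y)$ given $\mathcal A$. Its Kullback divergence from $\mathbb P_0$ is
$$\tfrac12\,\mathbb E\big[F_w^T\{\sigma^2I+\varrho^2(XX^T+n\mathbf e\mathbf e^T)\}^{-1}F_w\mid\mathcal A\big].$$
As $\varrho\to\infty$, this tends to $\mathbb E[\|\tilde PF_w\|^2\mid\mathcal A]/(2\sigma^2)$. By (22), the limit is at most $c\kappa^2m2^{-2js}/\sigma^2\le c\kappa^22^j/\sigma^2$.

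We apply Fano's inequality in the form of Tsybakov (2009, Theorem 2.5). Suppose that $q+1\ge3$ parameters are $2r$-separated, and that their divergences from the first one are at most a sufficiently small absolute multiple of $\log q$. Then any estimator errs by at least $r$ with probability at least $1/2$ under one of them.

For small $\kappa$ and large $\varrho$, this applies to $\tilde f-\int\tilde f$ as an estimator of $f_w$. Since $\|\tilde f-f\|_2\ge\|\tilde f-\int\tilde f-f_w\|_2$ and $\mathbb P(\mathcal A)\ge1/4$, part (i) follows.

**Part (ii).** We use correlated priors on $f$ and $g$, an idea of Robins et al. (2009).

*The design.* Choose $p-1$ distinct indices at random, in random order. Let the coordinates $2,\dots,p$ of the $\xi_i$ be their indicators, and let $\mathcal S$ be the set of the $m+2$ remaining indices. Given this choice, let the $\xi_{i1}$ be independent and centred Gaussian, with variance $1$ on $\mathcal S$ and $\varrho^2$ elsewhere. Then (B1) holds.

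The number $1/\Sigma_{11}$ is the residual sum of squares of the first column of $(\xi_i)$ regressed on the others and on an intercept. It is therefore chi-squared with $m+1$ degrees of freedom, and $m\Sigma_{11}\to1$ in probability.

*The priors.* Choose $\eta>0$ with $(1+3\eta)(s+\gamma)<1/2-\eta$. Put
$$\ell=\lceil m^{1+3\eta}\rceil,\qquad a=\ell^{-\gamma}/\log m,\qquad b=2m^{\eta-1/2}/a .$$
Then $b\le\ell^{-s}/\log m$ for large $m$. Let $\chi$ be a Lipschitz function supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}\chi(t-l)^2=1$. With independent standard Gaussian variables $\zeta_0,\dots,\zeta_{\ell-1}$, define the periodic process
$$\zeta(t)=\sum_{l\in\mathbb Z}\zeta_{l\bmod\ell}\,\chi(\ell t-l).$$
The two priors, indexed by a sign, are
$$g=(a\zeta,0,\dots,0)^T,\qquad f=\pm b(1+a^2)\zeta,\qquad\beta_{0,1}=\mp ab .$$
The other coordinates of $\beta_0$ are independent $\mathcal N(0,\varrho^4)$ variables.

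With probability tending to one, $|\zeta(t)-\zeta(t')|\le c\sqrt{\log m}\,\min(1,\ell|t-t'|)$ for all $t,t'$. On this event, the $s$-Hölder constant of $f$ and the $\gamma$-Hölder constant of $g$ tend to zero. For large $m$ we then have $f\in\mathcal B^s_\infty(L)\subset\mathcal B^s_\pi(L)$ and $\tau^2\le m\Sigma_{11}k^{-2\gamma}$, which gives (B3).

*The two mixtures are close.* For $i\in\mathcal S$,
$$X_{i1}=a\zeta(t_i)+\xi_{i1},\qquad y_i=\pm b\zeta(t_i)\mp ab\,\xi_{i1}+u_i .$$
Condition on the indicators, and write the covariance of $(\zeta(t_i))_{i\in\mathcal S}$ as $I+\Psi$. The matrix $\Psi$ has zero diagonal and entries bounded by one. They vanish for points at circular distance at least $2/\ell$. Hence $\mathbb E\|\Psi\|_F^2\le cm^2/\ell$.

Under either sign, the observations on $\mathcal S$ are centred Gaussian with covariance at least $cI$. The two covariances differ only in the cross blocks, which equal $\pm ab\Psi$. Their Kullback divergence is therefore at most $c(ab)^2\|\Psi\|_F^2$, whose expectation is $O(m^{-\eta})$.

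For fixed $n$, let $\varrho\to\infty$. The variables $(X_{i1}/\varrho,\ y_i/\varrho^2)_{i\notin\mathcal S}$ become standard Gaussian and independent of the observations on $\mathcal S$, under both signs. The convergence holds in total variation, because the joint laws are Gaussian with a nondegenerate limit. So $\varrho=\varrho_n$ can be chosen such that the total variation distance between the two mixtures tends to zero.

It follows that the probability of $|\tilde\beta_1-\beta_{0,1}|\ge ab$, averaged over both priors, is at least $1/2-o(1)$. The same bound then holds for some realization of the parameters in the Hölder event above. Finally, $ab\ge m^\eta\sqrt{\Sigma_{11}}$ with probability tending to one. ∎

#### B.6. Proof of Proposition 1

Let $f=\sum_{j,l}2^{-5j/4}\psi_{jl}$. Lemma 1 with $k=n$ gives $\|\theta_0-\sqrt n\,d^{(n)}\|=O(n^{-1/4})$.

Choose $j=j_n\to\infty$ so slowly that $2^j\le n^{1/4}$ and $2^{-3j/4}\ge2r_n$, and put $a=\sqrt n\,2^{-(j+1)/2}$. Define $A$, and so $X=W_n^TA$, as follows:

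- $A_i=a$ on the $2^j$ coordinates of level $j$ (first group);
- $A_i=2a$ on $2^{j-2}$ coordinates of the finest level (second group);
- $A_i=0$ elsewhere.

Each group has energy $n/2$, so (A2) and (A4) hold. On the first group, $\theta_{0i}=\sqrt n\,2^{-5j/4}+o(1)\ge n^{3/16}/2$. On the second group, $\theta_{0i}=o(1)$. Hence (A3) holds with limit $1/2$. Also $A^T\theta_0/n=O(2^{-3j/4})+o(1)$, which is (A1).

At $\beta=\beta_0+2^{-3j/4}$, the residuals of the first group are
$$(1-2^{-1/2})\sqrt n\,2^{-5j/4}+\varepsilon_i+o(1).$$
With probability tending to one they all exceed $\lambda_H$. The derivative of Huber's criterion at this point is then at most $-\lambda_Ha(2^j-2^{j-1})<0$. By convexity, every minimizer satisfies $\hat\beta^H-\beta_0>2^{-3j/4}$.

On the support of $A$, we have $|\hat\theta_i-\theta_{0i}+A_i(\hat\beta^H-\beta_0)|\le|\varepsilon_i|+\lambda_H$. Therefore
$$\|\hat f^H-f\|_2\ge|\hat\beta^H-\beta_0|-O_P\big(\lambda_H\sqrt{2^j/n}\big)-O(n^{-3/4})\ge(1-o_P(1))\,2^{-3j/4}.\qquad∎$$
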